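# A Sharp Approximation Threshold for Influence Maximization across Separately Held Layers

Claude

*Autonomous unpublished manuscript*

***Abstract*—The layers of a multilayer social network belong to different platforms, and no platform sees the whole graph. We determine how well the platforms can maximize influence without exchanging their layers. Suppose the network has $n$ nodes, of which $b$ touch an interlayer edge. Suppose $c$ of its $\ell$ layers follow the independent cascade (IC) model and the rest follow the linear threshold (LT) model. Put $\alpha_c=1-(1-1/c)^c$ and $\alpha_0=1$, and fix $\epsilon>0$. With unlimited local computation, $\ell\,b^{O(\log b)}\log^3 n$ bits suffice for expected ratio $\alpha_c-\epsilon$, for every budget. For fixed $c\ge2$, ratio $\alpha_c+\epsilon$ needs $\Omega(n)$ bits, even when $b=O(\log n)$. Thus, when the overlap is small, only the IC layers cause any loss. The reason is a structure theorem: every LT layer has a random shortlist of near-optimal seed candidates, computed from that layer alone, whose size does not depend on the size of the layer. We also obtain ratio $1-1/e-\epsilon$ in polynomial time, with communication nearly linear in the number of layers plus the total interlayer weight.**

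***Index Terms*—Influence maximization, Multilayer social networks, Communication complexity, Linear threshold model, Core-sets**

## I. Introduction

Influence maximization (IM) [2] asks for $k$ seeds whose cascade reaches as many nodes as possible in expectation. Chang, Liu and Liu [1] study its multilayer version, MLIM, under a *hybrid propagation model*. Each layer follows either the IC or the LT model, and influence crosses between layers at random. Their algorithm STARIM has ratio $1-1/e-\epsilon$.

STARIM reads the union of all layers. Once the union is available, the division into layers plays no role in the guarantee. But the layers are the graphs of competing platforms, and usually nobody holds the union. The layer-by-layer method KSN [3] avoids the union, but its guarantee shrinks with the number of overlapping users. This leaves a basic question: how much must be lost when the layers stay apart, and does the answer depend on their diffusion models?

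**The Distributed MLIM Problem.** Each platform knows its own layer and the interlayer edges. The platforms exchange messages and then choose $k$ seeds in total. We count the bits exchanged. Local computation is unlimited unless we say otherwise, because beating $1-1/e$ is **NP**-hard already on one IC layer [2], [9]. The table gives the best ratio, up to any fixed $\epsilon$, for a fixed number of layers and communication quasi-polynomial in $b$ and $\log n$.

| Layers | Best ratio |
|---|---|
| LT layers and at most one IC layer | $1$ |
| LT layers and $c\ge2$ IC layers | $1-(1-1/c)^c$ |
| One IC layer and one general submodular threshold layer | no positive constant |

**Challenges and Solutions.** A platform with few overlapping users can still have very many candidate seeds, each reaching a different subset of those users. Finding candidates on two platforms that complement each other is then as hard as set disjointness. This is the source of the loss for IC layers.

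The main task is to show that LT layers cannot hide such complexity. Reverse cascades in an LT layer are random walks. Along a walk, the information that the current node carries about the two endpoints can change substantially only a few times. We pin a small set of nodes that separates these changes and group the other nodes into cells. Seeds inside one cell affect the endpoints only through a single number.

Different cells still interact through the pinned nodes, so we recurse. The recursion stops once one cell holds almost all the value of the seeds under consideration, which bounds its depth logarithmically. Two further arguments handle walks that collide and influence that never leaves the layer.

**Contributions.** For fixed $\epsilon>0$, we prove the following.

- Every LT layer has a random shortlist of $(2bk)^{O(\log 2k)}$ nodes, independent of the other layers. Restricting seeds to these shortlists loses an $O(\epsilon)$ fraction of the optimum in expectation (Theorem 4 and Corollary 1).
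- Ratio $\alpha_c-\epsilon$ is achievable with $\ell\,b^{O(\log b)}\log^3n$ bits (Theorem 5). For fixed $c\ge2$, ratio $\alpha_c+\epsilon$ needs $\Omega(n)$ bits even when $b=O(\log n)$ (Theorem 1).
- Let $W$ be the total interlayer weight. Then $O((W+\ell)\log^3n)$ bits give ratio $\alpha_\ell-\epsilon$, or ratio $1-1/e-\epsilon$ in polynomial time (Theorem 6). Any constant ratio needs $\Omega(W)$ bits in the worst case (Theorem 2).
- If one layer may use arbitrary submodular threshold functions, any constant ratio needs $\Omega(n)$ bits, even when $b=O(\log^4n)$ (Theorem 3).

**Roadmap.** Section II discusses earlier work. Section III defines the problem and proves the lower bounds. Section IV constructs the shortlists, Section V gives the protocols, and Section VI concludes. The longer proofs are in the Appendix.

## II. Related Work

**Influence maximization in single-layer networks.** Kempe et al. [2] gave the live-edge descriptions of IC and LT, and Borgs et al. [5] introduced reverse sampling. Seddighin [6] and Zhang [7] recently obtained nearly linear time for all budgets. Zhang stops reverse searches at a few cost-weighted random seeds, building on the sentinel sets of Guo et al. [8]. Our Lemma 5 applies his idea with interlayer weight as the cost.

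**Influence maximization in multilayer networks.** The $1-1/e-\epsilon$ guarantee of [1] uses the whole network. KSN [3] runs an $\alpha$-approximation on each layer and allocates the budget by a knapsack computation. With $o$ overlapping users, its ratio is $(1-\epsilon)\alpha/((o+1)\ell)$. MIM-Reasoner [4] combines a decomposition by layers with learning.

**Distributed coverage and core-sets.** The constant $\alpha_c$ is familiar from independent rounding for combinatorial auctions [12], and Lemma 6 uses that rounding. Theorem 1 adapts the partition systems and disjointness reductions of Feige [9], Nisan [10], and McGregor and Vu [11]. Assadi and Khanna [13] study the round complexity of distributed coverage.

General coverage problems have no small composable core-sets with constant ratio [14]. Our shortlists are closer in spirit to the cut-covering sets of Kratsch and Wahlström [15], although the proofs are unrelated. We use approximately stable committees [16], padded partitions [17], and a shifting argument in the style of Baker [18]. *The new ingredient is the shortlist theorem, which removes all LT layers from the threshold.*

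## III. Preliminaries

The network has disjoint layers $V_1,\dots,V_\ell$ with union $V$, and $n=|V|\ge2$. Each edge $(u,v)$ has a weight $w_{u,v}\in[0,1]$. A *boundary node* is an endpoint of an interlayer edge. There are $b\ge2$ boundary nodes, and the interlayer weights sum to $W\le b^2$. Throughout, $0<\epsilon\le1/4$, and $\|\cdot\|$ is the entrywise $\ell_1$ norm.

### A. The Hybrid Propagation Model

We use the live-edge form of the model [1], [2]. All of the following choices are independent.

- Each interlayer edge, and each edge of an IC layer, is live with probability equal to its weight.
- Each node $v$ of an LT layer chooses at most one *parent* in its layer. It chooses $u$ with probability $w_{u,v}$, and then $(u,v)$ is live.

The spread $\sigma(S)$ is the expected number of nodes reachable from $S$ by live edges. It is monotone and submodular. Write $\mathrm{OPT}=\max_{|S|\le k}\sigma(S)$ and $\mathrm{OPT}_1=\max_v\sigma(\{v\})$. Let $\sigma_i^\circ$ be the spread of layer $i$ in isolation.

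A *sample* $R$ is the set of nodes that reach a uniformly random root in a fresh live-edge graph. Thus $\sigma(S)=n\Pr[R\cap S\ne\emptyset]$.

Order a set $S$, and let $\omega(u)$ be the marginal gain of $u$ over its predecessors. Submodularity gives
$$\omega(S)=\sigma(S),\qquad \sigma(S^-)\ge\omega(S^-)\quad\text{for all }S^-\subseteq S. \tag{1}$$
In particular, a given fraction of the seeds can be deleted while losing at most that fraction of the spread.

### B. Problem Definition

**Problem 1 (Distributed MLIM).** *Only platform $i$ knows the edges and weights of layer $i$. The node sets, the model of each layer, the weighted interlayer edges and $k$ are common knowledge. The platforms use public coins and write on a shared blackboard. At the end each platform chooses seeds in its layer, at most $k$ in total.*

A protocol has *ratio* $\alpha$ if its output $S$ satisfies $\mathbb E\,\sigma(S)\ge\alpha\,\mathrm{OPT}$ on every input. Its *cost* is the worst-case number of bits written.

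### C. Problem Analyses

We reduce from set disjointness. Each of $c\ge2$ players holds a subset of $[N]$. The subsets are either pairwise disjoint, or share one common element and are otherwise disjoint. Distinguishing these cases with bounded error takes $\Omega(N/c)$ bits [19].

In each reduction, on intersecting inputs, a good seed set exposes an index that lies in two inputs. The players can check this with $O(\log n)$ bits. If it happens with constant probability, constantly many repetitions decide disjointness, so the protocol costs $\Omega(N)$ bits. All edges in the reductions have weight 1, and the accounts of one user are joined in both directions.

**Theorem 1.** *Fix $c\ge2$ and $\epsilon>0$. Ratio $\alpha_c+\epsilon$ costs $\Omega(n)$ bits on networks with $c$ IC layers, $k=c$ and $b=O(\log n)$.*

*Proof.* Take $m=\Theta(c\epsilon^{-2}\log(cN))$ users, with $m\ge4c/\epsilon$, and random maps $h_1,\dots,h_N:[m]\to[c]$. By Hoeffding's inequality and a union bound, we can fix the maps so that any $c$ or fewer sets $h_j^{-1}(i)$ with distinct $j$ cover at most $(\alpha_c+\epsilon/4)m$ users.

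Each user has an account in every layer. Layer $i$ also has nodes $u_{i1},\dots,u_{iN}$. If $j$ is in the input of player $i$, then $u_{ij}$ points to the accounts of $h_j^{-1}(i)$ in that layer. Thus $n=c(N+m)$ and $b=cm$.

A common index gives $\mathrm{OPT}\ge cm$. Suppose a seed set does not contain two nodes $u_{ij},u_{i'j}$ with $j$ in both inputs. Then its spread is at most
$$(\alpha_c+\epsilon/4)cm+c^2\le(\alpha_c+\epsilon/2)cm.$$
So ratio $\alpha_c+\epsilon$ exposes the common index with probability at least $\epsilon/2$. □

**Theorem 2.** *Any fixed ratio $\alpha>0$ costs $\Omega(W)$ bits on networks with two layers, $k=1$ and $W=b$, whichever of IC and LT the layers follow.*

*Proof.* Let $t=\lceil2/\alpha\rceil$, and take $N$ groups of $t$ users. In layer 1, hub $j$ points to group $j$ if $j$ is in the first input. In layer 2, each user of group $j$ points to $2t$ followers of its own if $j$ is in the second input. Both layers are forests, so IC and LT agree on them.

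The hub of a common index has spread above $t(2t+2)$. Every other node has spread at most $2t+2$. So that hub is chosen with probability at least $\alpha/2$. □

It is remarked in [1] that the layers could follow other models. In a *submodular threshold* layer [2], a node becomes active when a monotone submodular function of its active in-neighbors reaches a uniform random threshold.

**Theorem 3.** *With one IC layer and one submodular threshold layer, any fixed positive ratio costs $\Omega(n)$ bits, even for $k=1$ and $b=O(\log^4n)$.*

*Proof.* Balcan and Harvey [20] show the following for $8\le N=2^{o(m^{1/3})}$. There are sets $A_1,\dots,A_N\subseteq[m]$ of size $m^{1/3}$ such that, for every $y\subseteq[N]$, some matroid gives $A_j$ rank $m^{1/3}$ for $j\in y$ and rank $8\log N$ otherwise.

Take $m=\Theta(\log^4N)$ users. In layer 1, node $j$ points to $A_j$ if $j$ is in the first input. Layer 2 has $N$ followers with activation function $\min\{1,\mathrm{rank}(\cdot)/m^{1/3}\}$, where $y$ is the second input. The node of a common index has spread at least $N$, and every other node has spread $o(N)$. □

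## IV. Shortlists for LT Layers

Fix an LT layer $V_i$. Let $T$ be its set of boundary nodes, or one arbitrary node if it has none. We call the members of $T$ *terminals*. For a sufficiently large absolute constant $C_1$, put
$$X=C_1bk/\epsilon,\quad \eta=X^{-4},\quad \Gamma=X^4,\quad K=X^{41},\quad \Lambda=2(b+3),$$
$$D=\lceil\epsilon^{-1}\ln(k/\epsilon)\rceil,\quad J=\lceil2/\epsilon\rceil.$$

A *free walk* is the Markov chain that moves from $v$ to $u\in V_i$ with probability $w_{u,v}$, and dies (moves to $\dagger$) with the remaining probability. The *path* $\pi_x$ follows parents from $x$ until death or the first repetition. It has the law of a free walk cut at its first repetition. Write
$$\sigma^\circ(A\mid Y)=\sigma_i^\circ(A\cup Y)-\sigma_i^\circ(Y)=\sum_{x\in V_i}\Pr[\pi_x\text{ meets }A\text{ and misses }Y].$$

We first multiply the weights of the layer by $1-\xi$, where $\xi=\eta/|V_i|^2$, so that free walks are finite. This deletes each parent edge independently with probability $\xi$. No spread increases, and none decreases by more than $\xi|V_i|\sigma(V_i)\le\eta\,\mathrm{OPT}_1$. The lemmas of this section concern the modified layer, and the proof of Theorem 4 pays for the change.

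A node $u$ *precedes* a set $B$ in a list if $u$ occurs strictly before every occurrence of a member of $B$. This includes the case where $u$ occurs and no member of $B$ does. We use two known results.

**Lemma 1 (Jiang, Munagala and Wang [16]).** *Given a measure of total mass $M$ on lists over a finite ground set, there is a set $B$ of at most $\lceil32M/\eta\rceil$ elements such that each element precedes $B$ in lists of mass at most $\eta$.*

This is the existence of 32-approximately stable committees. Each list is a voter who ranks committees by their earliest member. Real masses follow by rational approximation, since there are finitely many rankings and committees.

**Lemma 2 (Padded partitions; see [17, Lemma 3.1]).** *For every $\rho>0$, an $N$-point pseudometric space has a random partition into parts of diameter at most $\rho$, in which each ball of radius $t\le\rho/8$ is split with probability at most $16(t/\rho)\ln N$.*

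### A. Flows and Their Cells

Given a set $B\subseteq V_i$ of *pinned* nodes, an *excursion* from $p\in B$ is a free walk from $p$ until its next visit to $B\cup\{\dagger\}$. A *flow* is a triple $I=(B,\phi,U)$ with $\phi:B\to[0,\Lambda]$ and $U\subseteq V_i\setminus B$. It defines a measure $\mu$ that starts excursions at $p$ with mass $\phi(p)$.

Let $m(I)$ be the size of the support of $\phi$. For $u\notin B$, let $g(u)$ be the integral under $\mu$ of the number of visits to $u$. The *pattern* of a set $A$ is the matrix
$$Q^I_A(p,p')=\mu(\text{the excursion goes from }p\text{ to }p'\text{ and its interior meets }A).$$
A node $u\in U$ is *light* if $\|Q^I_{\{u\}}\|\le3\eta$. Let $U_0$ be the set of light nodes. The flow is *admissible* if $g(u)\le\Lambda$ on $U\setminus U_0$.

**Lemma 3 (Splitting).** *Let $I$ be admissible, with $\ln((K+1)|B|+1)\le\Gamma$. There are a set $B'\subseteq U\setminus U_0$ with $|B'|\le K\,m(I)$, a random partition $B'_1,\dots,B'_q$ of $B'$, and disjoint cells $U_1,\dots,U_q\subseteq U\setminus(U_0\cup B')$ with the following properties. The child flows $I_j=(B\cup B',\,g\mathbf 1_{B'_j},\,U_j)$ are admissible, and:*

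*(a) Each node of $U\setminus(U_0\cup B')$ lies in a cell with probability at least $1-\eta$.*

*(b) If $A,A'\subseteq U_j$ with $j\ge1$, then*
$$\|Q^I_A-Q^I_{A'}\|\le\big|\|Q^I_A\|-\|Q^I_{A'}\|\big|+\eta(|A|+|A'|).$$

*(c) If $A,A'\subseteq B'\cup U_0\cup\dots\cup U_q$ and $A\cap B'=A'\cap B'$, then*
$$\|Q^I_A-Q^I_{A'}\|\le\sum_{j\ge1}\|Q^{I_j}_{A\cap U_j}-Q^{I_j}_{A'\cap U_j}\|+3\eta(|A|+|A'|).$$

Actual reverse cascades are not free walks, because they merge and close cycles. The next lemma shows that patterns nevertheless control the spread. Define
$$\mathrm{pre}(A,Y)=\sum_{x\in V_i}\Pr[\text{some node of }A\text{ precedes }Y\text{ in }\pi_x].$$

**Lemma 4 (Transfer).** *Let $T\subseteq Y\subseteq V_i$. From the layer, $T$ and $Y$ one can construct an admissible flow $I=(B,\phi,V_i\setminus B)$ with $Y\subseteq B$ and $|B|\le K|Y|$. In every network containing the layer, with its boundary nodes in $T$:*

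*(a) For each $u$, $\ \sum_x\Pr[\pi_x\text{ meets }Y\text{ and }u\text{ precedes }B\text{ in }\pi_x]\le\eta\,\mathrm{OPT}_1$.*

*(b) If $A,A'\subseteq V_i$ have size at most $k$ and $A\cap B=A'\cap B$, then for all $O\subseteq V\setminus V_i$,*
$$\sigma(A\cup O)-\sigma(A'\cup O)\le b\,\mathrm{OPT}_1\big(\|Q^I_A-Q^I_{A'}\|+4k\eta\big)+\mathrm{pre}(A,Y)-\sigma^\circ(A'\mid Y).$$

### B. The Shortlist Algorithm

After a flow $I$ is split, consider the nonempty sets $A\subseteq U_j$ with $|A|\le k$, for each $j\ge0$. Group them into *classes* by the data $(I,\,j,\,|A|,\,\lfloor\|Q^I_A\|/\eta\rfloor)$. By Lemma 3(b) for $j\ge1$, and by lightness for $j=0$, two sets in one class satisfy
$$\|Q^I_A-Q^I_{A'}\|\le6\eta|A|. \tag{2}$$
Algorithm 1 keeps one representative of each class.

**Algorithm 1** Shortlist

Input: the layer, $T$, $k$, $\epsilon$. Output: a shortlist.

1. Set $Y_0\leftarrow T$. Perform Lines 2–5 for each stage $r=0,\dots,J$.
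2. Construct the flow of Lemma 4 for $Y_r$, and give it depth 0.
3. Split every flow of depth less than $D$ by Lemma 3. Its children have depth one greater.
4. Go through the nonempty classes of this stage in a fixed order. From each, choose a representative $A$ maximizing $\sigma^\circ(A\mid Z)$, where $Z$ is the union of $Y_r$ and the earlier representatives.
5. Let $Y_{r+1}$ consist of all pinned nodes and all representatives of this stage.
6. Return $Y_{J+1}$.

**Theorem 4 (Shortlist guarantee).** *Algorithm 1 returns a set $Y$ of at most $(bk/\epsilon)^{O(\epsilon^{-2}\log(k/\epsilon))}$ nodes. Fix $S\subseteq V_i$ with $|S|\le k$, and weights $\omega\ge0$ on $S$. With probability at least $1-\epsilon/k$, there are $S^-\subseteq S$ and $S'\subseteq Y$ with $\omega(S\setminus S^-)\le2\epsilon\,\omega(S)$ and $|S'|=|S^-|$ such that*
$$\sigma(S'\cup O)\ge\sigma(S^-\cup O)-\epsilon\,\sigma_i^\circ(S)-(\epsilon/k)\,\mathrm{OPT}_1 .$$
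*This holds in every network containing the layer, with its boundary nodes in $T$, and for every $O\subseteq V\setminus V_i$.*

**Corollary 1.** *If the seeds of every LT layer are restricted to its shortlist, the expected optimum is at least $(1-5\epsilon)\mathrm{OPT}$.*

*Proof.* Give an optimal set $S^*$ the weights in (1). Apply Theorem 4 in the at most $k$ LT layers that meet $S^*$. All applications succeed with probability at least $1-\epsilon$.

First make all the deletions. By (1), they lose at most $2\epsilon\,\mathrm{OPT}$. Then make the replacements one layer at a time. Since $\sum_i\sigma_i^\circ(S^*\cap V_i)\le\mathrm{OPT}$, they lose at most $2\epsilon\,\mathrm{OPT}$ more. □

## V. Distributed Protocols

### A. Sampling across Layers

The platforms first reduce MLIM to a coverage problem in which few samples involve more than one platform.

**Lemma 5.** *Let $Y$ be a publicly known, possibly empty, set of nodes. Put $M=C\epsilon^{-4}(W+k|Y|)\ln(n/\epsilon)$ for a large constant $C$. With $O((M+\ell)\log^2(n/\epsilon))$ bits and polynomial time, the platforms obtain a public set $H$ with $|H|\le\epsilon k$ and a collection of $\theta\le\mathrm{poly}(n/\epsilon)$ samples. With probability at least $1-2\epsilon$:*

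*(a) For every $S$ with $|S|\le k$, $\ n/\theta$ times the number of samples meeting $S$ is within $\epsilon\,\mathrm{OPT}$ of $\sigma(S)$.*

*(b) For each sample that misses $H$, every platform knows the part in its layer, and the part in $Y$ is public. At most $M$ of these samples meet several layers, and their indices are public.*

### B. Seed Selection

Consider $c\ge1$ players with disjoint candidate sets and the objective
$$F(S)=\sum_iF_i(S_i)+\Big|\bigcup_iC_i(S_i)\Big|.$$
Here $F_i(S_i)$ counts the covered samples that involve only player $i$. The set $C_i(S_i)$ consists of the shared samples that $S_i$ covers. There are at most $M$ shared samples, and at most $\theta$ samples in all.

**Lemma 6.** *For any budget, the players can maximize $F$ with expected ratio $\alpha_c-3\epsilon$, using $2^{O(\epsilon^{-1}\log(1/\epsilon))}(M+c)\log^2(n/\epsilon)$ bits. They can obtain ratio $1-1/e-\epsilon$ in polynomial time, using $O((M+c/\epsilon)\log^2(n/\epsilon))$ bits.*

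Algorithm 2 combines these steps. The shortlists allow one platform to choose for all LT layers, so only the IC layers count as separate players.

**Algorithm 2** Distributed seed selection

1. Each LT platform publishes its shortlist. Let $Y$ be their union.
2. Obtain $H$ and the samples by Lemma 5. Discard the samples that meet $H$.
3. Make each IC platform a player, and add $Y$ to the candidates of the first one. If $c=0$, use one player with candidate set $Y$.
4. Choose $S$ with budget $k-|H|$ by Lemma 6. Announce $S\cap Y$ and return $S\cup H$.

**Theorem 5 (Main guarantee).** *Suppose $c$ layers follow IC and the others follow LT. Let $\kappa=\min\{k,b\}$. With unlimited local computation, ratio $\alpha_c-\epsilon$ is achievable at cost*
$$\ell\,(b/\epsilon)^{O(\epsilon^{-2}\log(\kappa/\epsilon))}\log^3n .$$

*Proof.* It suffices to obtain ratio $\alpha_c-O(\epsilon)$ and rescale $\epsilon$.

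If $k>b/\epsilon$, seed all boundary nodes. By (1), this loses at most an $\epsilon$ fraction of the optimum. The spread is now a sum of separate functions of the layers. For each power of $1+\epsilon$ between $1$ and $n$, each platform announces the least number of extra seeds that attains this value. The best feasible combination has ratio at least $1-2\epsilon$. The cost is $O(\ell\epsilon^{-1}\log^2n)$.

Otherwise run Algorithm 2. By Corollary 1 and (1), the players have a feasible set $S^\dagger$ with expected spread at least $(1-6\epsilon)\mathrm{OPT}$. Lemma 6 covers, in expectation, at least $\alpha_c-3\epsilon$ times as many retained samples as $S^\dagger$ does. The set $H$ covers all discarded samples. Lemma 5(a) therefore gives ratio $\alpha_c-O(\epsilon)$. The cost follows from Theorem 4, $W\le b^2$ and $k\le b/\epsilon$. □

**Theorem 6 (Nearly linear communication).** *For any $\ell$ layers that follow IC or LT, ratio $\alpha_\ell-\epsilon$ is achievable at cost $O_\epsilon((W+\ell)\log^3n)$ with unlimited local computation. Ratio $1-1/e-\epsilon$ is achievable in polynomial time at cost $O(\epsilon^{-4}(W+\ell)\log^3(n/\epsilon))$.*

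*Proof.* Run Lines 2 and 4 of Algorithm 2 with $Y=\emptyset$, and make every platform a player. Use the first or the second protocol of Lemma 6, respectively. The analysis is that of Theorem 5, without Corollary 1. □

## VI. Conclusion

When layers are held separately and their overlap is small, the best ratio at low communication is $1-(1-1/c)^c$, where $c$ counts only the IC layers. LT layers drop out because each has a shortlist of seeds that serves every surrounding network.

The results have two limitations. The construction of the shortlists is not claimed to run in polynomial time. Also, for fixed $\epsilon$ and $\ell$, the bound of Theorem 5 is $n^{o(1)}$ only when $\log b\cdot\log(2\kappa)=o(\log n)$. For large overlaps, Theorem 6 is the useful bound. Whether LT layers have shortlists of size polynomial in both $b$ and $k$ remains open.

## Appendix

### A. Proof of Lemma 3

If $m(I)=0$, all nodes are light and there is nothing to prove. Otherwise put $\rho=\eta/(4\Lambda)$ and $\tau=\rho\eta/(128\Gamma)$.

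**A distance between nodes.** Let $G(p,x)$ be the expected number of visits to $x\notin B$ by an excursion from $p$. For $g(x)>0$, define two probability vectors:
$$a_x(p)=\phi(p)G(p,x)/g(x),\qquad z_x(p')=\Pr[\text{a free walk from }x\text{ first meets }B\cup\{\dagger\}\text{ at }p'].$$
Set $d(x,y)=\|a_x-a_y\|+\|z_x-z_y\|$.

Normalize $\mu$ to a probability measure, and let $x_1,\dots,x_L$ be the interior of a random excursion. If the excursion is revealed forward up to $x_t$, the conditional law of its end is $z_{x_t}$. If it is revealed backward from its end down to $x_t$, the conditional law of its start is $a_{x_t}$. Indeed, the mass of excursions with start $p$ and a given suffix beginning at $x_t$ is $\phi(p)G(p,x_t)$ times a factor independent of $p$.

**Breaks.** Scan the interior forward with reference node $x_1$. Whenever $z_{x_t}$ differs from the reference vector by more than $\tau$, call the step into $x_t$ a *break* and make $x_t$ the reference.

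The conditional laws of the end at these stopping times, capped at the end of the excursion, form a martingale. The expected drop in entropy between consecutive terms equals their expected relative entropy. By Pinsker's inequality, each break contributes at least $\tau^2/2$. The initial entropy is at most $\ln(|B|+1)\le\Gamma$, so the expected number of breaks is at most $2\Gamma/\tau^2$.

Define further breaks by scanning $a_{x_t}$ backward from $x_L$, marking the step just crossed. The same bound applies. Finally, call the first step of every excursion a break. Two interior positions with no break between them are at distance at most $4\tau$.

**Pinning.** Under the unnormalized $\mu$, the breaks have total mass at most $\Lambda m(I)(1+4\Gamma/\tau^2)$. For each break, list the later interior nodes that lie in $U\setminus U_0$. Lemma 1 gives a set $B'$, and the choice of $K$ ensures $|B'|\le K\,m(I)$.

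Cut the excursions at their visits to $B'$, and call the resulting parts *fine excursions*. By the Markov property, their measure is the excursion measure for the pinned set $B\cup B'$, with starting masses $\phi$ on $B$ and $g$ on $B'$. Each child flow is a restriction of this measure, so it is admissible.

Fix $u\in U\setminus(U_0\cup B')$. If a fine excursion has a break before its first visit to $u$, then $u$ precedes $B'$ in the list of that break. Such fine excursions have mass at most $\eta$. Every other fine excursion through $u$ starts at a node of $B'$ within distance $4\tau$ of $u$. Since $u$ is not light, such a node exists. Fix one and call it $y(u)$.

**Proof of (a).** Partition $(B',d)$ by Lemma 2 with diameter $\rho$. Put $u$ in $U_j$ if the ball of radius $8\tau$ around $y(u)$ in $B'$ lies inside $B'_j$. This fails for all $j$ with probability at most $128\tau\Gamma/\rho=\eta$. Moreover,
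$$\text{for }u\in U_j,\text{ the fine excursions through }u\text{ that start outside }B'_j\text{ have mass at most }\eta. \tag{3}$$

**Proof of (b).** Fix $y\in B'_j$. Every node of $U_j$ is within $2\rho$ of $y$. Decompose the excursions that meet $A\subseteq U_j$ at their last visit to $A$:
$$Q^I_A(p,p')=\sum_{u\in A}g(u)\,a_u(p)\Pr_u[\text{end at }p'\text{ without revisiting }A].$$
Let $s$ be the vector of column sums of $Q^I_A$. Each column is its sum times a convex combination of the $a_u$. Hence $\|Q^I_A-a_y\otimes s\|\le2\rho\|Q^I_A\|$.

Decomposing at the first visit instead shows that $s$ is $\|Q^I_A\|$ times a convex combination of the $z_u$. Therefore
$$\big\|Q^I_A-\|Q^I_A\|\,a_y\otimes z_y\big\|\le4\rho\|Q^I_A\|\le4\rho\Lambda|A|=\eta|A|.$$
The triangle inequality gives (b).

**Proof of (c).** Delete the light nodes from $A$ and $A'$. Each deletion changes a pattern by at most $3\eta$.

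Now condition an excursion on its sequence of visits to $B\cup B'\cup\{\dagger\}$. Its fine excursions become independent, with laws determined by their endpoints. If the sequence meets $A\cap B'=A'\cap B'$, both sets are hit. Otherwise $A$ is hit with probability $1-\prod_t(1-q_A(t))$, where $q_A(t)$ is the conditional probability that the $t$-th fine excursion meets $A$.

The probabilities for $A$ and $A'$ differ by at most $\sum_t|q_A(t)-q_{A'}(t)|$. Integrating shows that $\|Q^I_A-Q^I_{A'}\|$ is at most the distance between the patterns of $A$ and $A'$ for fine excursions. By (3), the fine pattern of $A$ differs from $\sum_{j\ge1}Q^{I_j}_{A\cap U_j}$ by at most $\eta$ per remaining node. The same holds for $A'$, which proves (c). □

### B. Proof of Lemma 4

**An experiment inside the layer.** Let $\varsigma=\max_u\sigma_i^\circ(\{u\})\le\mathrm{OPT}_1$. Give each root $x\in V_i$ mass $1/\varsigma$. Add an *extra root* of mass 1 at a fixed terminal.

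Run a free walk from the root. It *explores* the nodes it visits until it dies or steps on an explored node, which we call a *collision*. Discard the outcome if no node of $Y$ is explored. Otherwise the *stem* is the part of the walk strictly before its first node of $Y$. If the walk explored a terminal, run further walks in the same way from each terminal that is still unexplored, in a fixed order.

The step out of each explored node is a fresh draw of its parent, so the experiment reveals parents with the correct law. After a collision, we let the walk continue freely without exploring.

Let $\nu$ be the resulting measure. Its total mass is at most $|Y|+1$. Ordinary roots whose paths contain a given node have mass at most 1, and outcomes that explore a terminal have mass at most $b+1$. So each node is explored with mass at most $b+2$.

**The flow.** A collision has two *positions*: where it occurs, and where that node was explored. From each position, form a forward list and a backward list along the whole free walk. Add the path of the root as one more list. An outcome has at most $4b+5$ lists.

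Let $B$ be the union of $Y$ and the set from Lemma 1. Then $|B|\le K|Y|$, and the lists formed by root paths give (a).

Call $p\in B$ *used* if it is explored outside the stem, and put $\phi(p)=\nu(p\text{ is used})\le\Lambda$. Let $e_p$ be the excursion that follows the exploration of $p$. Each $p$ is explored at most once. We may therefore generate the experiment from the stem and an independent family $(e_p)_{p\in B}$. Whether $p$ is used does not depend on $e_p$, so $\mu$ is the measure of used excursions.

Call a used excursion *spoiled* if its interior contains a position of a collision. If a spoiled excursion visits $u\notin B$, then $u$ precedes $B$ in one of the two lists from that position. Hence
$$\sum_p\nu(p\text{ is used},\ e_p\text{ is spoiled},\ u\in e_p)\le\eta. \tag{4}$$

**Admissibility.** Let $\lambda\le b+2$ be the mass with which $u\notin B$ is explored outside the stem. An unspoiled used excursion explores its whole interior, so $\|Q^I_{\{u\}}\|\le\lambda+\eta$. If $\lambda\le2\eta$, then $u$ is light.

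Otherwise let $r_u$ be the probability that a free walk from $u$ returns to $u$ before meeting $B\cup\{\dagger\}$. Such a return spoils the excursion. By (4), $\lambda r_u\le\eta$, so $r_u\le1/2$. Thus $g(u)=\|Q^I_{\{u\}}\|/(1-r_u)\le\Lambda$.

**Comparing two seed sets.** Given $A$, *mark* the explored nodes of $A$ outside the stem. The *view* records the root and whether it is the extra root. For the root and for each explored terminal, it also records which terminals lie on its path and whether that path has a marked node. For a function $f$ from views to $[0,1]$, write $f_A$ for its value under this marking. We claim that
$$\Big|\int(f_A-f_{A'})\,d\nu\Big|\le\|Q^I_A-Q^I_{A'}\|+4k\eta. \tag{5}$$

The two markings agree on $B$. Change the marking from $A$ to $A'$ on the nodes explored in the interior of $e_p$, for one $p$ at a time. Suppose $e_p$ ends at $p'$. Consider the run in which $e_p$ is replaced by $p\to\star\to p'$, where $\star$ is a new node. Let $h\in[-1,1]$ be the change in $f$ caused by marking $\star$ in that run. It depends on $e_p$ only through $p'$.

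If $e_p$ is used and unspoiled, the two runs agree outside $e_p$, and every recorded path contains all of its interior or none of it. So the change in $f$ at this step equals
$$\mathbf 1[p\text{ is used}]\cdot h\cdot\big(\mathbf 1[e_p\text{ meets }A'\setminus B]-\mathbf 1[e_p\text{ meets }A\setminus B]\big). \tag{6}$$
The change also equals (6) if $p$ is unused or $e_p$ avoids $(A\cup A')\setminus B$, since both are then zero. In the remaining case they differ by at most 2. By (4), these errors total at most $4k\eta$ over all $p$.

Integrating (6) over $e_p$ first bounds its integral in absolute value by $\sum_{p'}|Q^I_A(p,p')-Q^I_{A'}(p,p')|$. Summing over $p$ proves (5).

**Proof of (b).** Live paths enter and leave the layer only at terminals. Hence the view and the randomness outside the layer determine whether $O$ and the marked nodes activate the root. For an ordinary root, let $f$ be the probability of this event given the view, multiplied by $\varsigma/(b\,\mathrm{OPT}_1)$.

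For the extra root, the stem is empty and all terminals are explored. Its view therefore determines the expected number of active nodes outside $V_i$. Let $N_0$ be the expected number of those nodes that $O$ reaches without using edges of layer $i$. Every further active node outside $V_i$ is reachable from $T$ without such edges. So, for every view, the excess over $N_0$ lies between $0$ and $\sigma(T)\le b\,\mathrm{OPT}_1$. Let $f$ be this excess divided by $b\,\mathrm{OPT}_1$.

Put $\Psi(A)=N_0+b\,\mathrm{OPT}_1\int f_A\,d\nu$. This counts the spread of $A\cup O$, except that it omits roots whose paths miss $Y$ and ignores seeds in stems. A root whose path misses $Y\supseteq T$ is active exactly when the path meets $A$. Consequently
$$\Psi(A)+\sigma^\circ(A\mid Y)\le\sigma(A\cup O)\le\Psi(A)+\mathrm{pre}(A,Y).$$
Use the upper bound for $A$, the lower bound for $A'$, and (5). □

### C. Proof of Theorem 4

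**Size.** The children of a flow $I$ have disjoint nonempty supports, of total size at most $K\,m(I)$. Each cell has $X^{O(1)}$ classes. Hence $|Y_{r+1}|\le X^{O(D)}|Y_r|$, and the final size is $X^{O(DJ)}$. All pinned sets obey the same bound. Its logarithm is $O(X^3\log X)$, so the hypothesis of Lemma 3 holds inductively when $C_1$ is large.

**Choice of stage.** In each stage, a node descends through at most $D$ splittings until it is pinned, is light, or reaches depth $D$. By Lemma 3(a), the probability that some node of $S$ instead falls outside all cells, in any stage, is at most $kD(J+1)\eta\le\epsilon/k$. Assume this does not happen.

The numbers $\sigma^\circ(S\mid Y_{r-1})-\sigma^\circ(S\mid Y_{r+1})$, for $1\le r\le J$, sum to at most $2\sigma_i^\circ(S)$. Fix a stage $r$ with
$$\sigma^\circ(S\mid Y_{r-1})-\sigma^\circ(S\mid Y_{r+1})\le\epsilon\,\sigma_i^\circ(S). \tag{7}$$
Let $I^*$ be its flow of depth 0, with pinned set $B$.

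**Decomposition.** Keep $S\cap B$, and process the pair $(I^*,S\setminus B)$. A pair $(I,A)$ with $A\ne\emptyset$ is processed by the first rule that applies.

1. If $I$ has depth $D$, discard $A$.
2. If some cell $U_j$ with $j\ge1$ has $\omega(A\cap U_j)\ge(1-\epsilon)\omega(A)$, declare $A\cap U_j$ a *block* and discard the rest of $A$.
3. Otherwise keep $A\cap B'$, declare $A\cap U_0$ a block, and process each pair $(I_j,A\cap U_j)$.

Empty blocks are ignored. Let $S^-$ consist of the nodes that are not discarded.

Rule 2 is applied to disjoint sets, so it discards weight at most $\epsilon\,\omega(S)$. Each descent under Rule 3 multiplies the weight by at most $1-\epsilon$. Rule 1 therefore discards at most $k$ sets, each of weight at most $(1-\epsilon)^D\omega(S)\le\epsilon\,\omega(S)/k$. Thus $\omega(S\setminus S^-)\le2\epsilon\,\omega(S)$.

Obtain $S'$ from $S^-$ by replacing each block with the representative of its class. The cells of different blocks are disjoint and contain no kept node. Hence $|S'|=|S^-|$, $S'\cap B=S^-\cap B$ and $S'\subseteq Y_{r+1}$.

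**Patterns.** For a processed pair $(I,A)$ at depth $t$, let $A^-$ be its surviving part and $A'$ the replacement of that part. We have
$$\|Q^I_{A^-}-Q^I_{A'}\|\le6\eta(D-t)|A^-|.$$
This is trivial under Rule 1 and follows from (2) under Rule 2. Under Rule 3 it follows by induction from Lemma 3(c). Therefore
$$\|Q^{I^*}_{S^-}-Q^{I^*}_{S'}\|\le6\eta Dk. \tag{8}$$

**Influence that stays in the layer.** The gains maximized in Line 4 count disjoint collections of paths, all of which miss $Y_r$. The gain of the representative of a block $A$ is at least $\sigma^\circ(A\mid Y_{r+1})$, because $A$ was an available choice and $Z\subseteq Y_{r+1}$. Different blocks have different classes, and the kept nodes lie in $Y_{r+1}$. Hence
$$\sigma^\circ(S'\mid Y_r)\ge\sum_{\text{blocks }A}\sigma^\circ(A\mid Y_{r+1})\ge\sigma^\circ(S^-\mid Y_{r+1}). \tag{9}$$

Divide the paths counted by $\mathrm{pre}(S^-,Y_r)$ into three kinds.

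- Those that miss $Y_{r+1}$ contribute at most $\sigma^\circ(S'\mid Y_r)$, by (9).
- Those that meet $Y_{r+1}$ but miss $Y_{r-1}$ contribute at most $\epsilon\,\sigma_i^\circ(S)$, by (7).
- Those that meet $Y_{r-1}$ contribute at most $k\eta\,\mathrm{OPT}_1$. This is Lemma 4(a) for stage $r-1$, whose pinned set lies in $Y_r$.

Insert these bounds and (8) into Lemma 4(b). Add $\eta\,\mathrm{OPT}_1$ for the initial change of weights. We obtain
$$\sigma(S^-\cup O)-\sigma(S'\cup O)\le\epsilon\,\sigma_i^\circ(S)+(6D+6)bk\eta\,\mathrm{OPT}_1 .$$
The last term is at most $(\epsilon/k)\mathrm{OPT}_1$. □

### D. Proof of Lemma 5

Let $w(v)$ be the total weight of the interlayer edges entering $v$. Following [7], let $H$ consist of $s=\lfloor\epsilon k\rfloor$ independent public draws with probabilities $w(v)/W$. If $W=0$, take $H=\emptyset$; no edge is then announced below.

A *run of size $\theta$* starts reverse searches from $\theta$ public random roots. A platform extends a search inside its own layer in a fixed order. On reaching a node of $H$, it stops the search. On reaching any other node, it samples the in-edges and announces the live interlayer ones. The announced edges of a search are followed one at a time, in order, with a status message after each. Finally, the nodes of $Y$ in each unstopped search are announced. A search that makes no announcement needs no message.

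Apart from the stopping, the order in which a search visits nodes does not depend on $H$. Let $h_0$ be one more draw. The expected number of interlayer announcements per search is
$$\sum_vw(v)\Pr[v\text{ precedes }H]=W\Pr[h_0\text{ precedes }H]\le\frac{W}{s+1}\Pr[R\text{ meets }H\cup\{h_0\}]\le\frac{W\,\mathrm{OPT}}{\epsilon kn}.$$
The first inequality is the symmetry of the $s+1$ draws. The second uses $\epsilon k\le s+1\le k$. The expected number of announced nodes of $Y$ per search is at most $|Y|\,\mathrm{OPT}/n$.

Let $\theta^*=C'nk\epsilon^{-2}\ln(n/\epsilon)/\mathrm{OPT}$ for a large constant $C'$. Perform a run for every power of two up to $2C'n\epsilon^{-2}\ln(n/\epsilon)$. This range includes a size in $[\theta^*,2\theta^*)$, because $\mathrm{OPT}\ge k$. Abort any run that would exceed $M$ announcements, and keep the largest completed run. The total cost is as stated.

By Markov's inequality, the run of size in $[\theta^*,2\theta^*)$ completes with probability at least $1-\epsilon$. The samples of a run are the sets that its searches would produce without stopping. By the Chernoff bound, they violate (a) with probability at most
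$$2(n+1)^k\exp\big(-\theta\epsilon^2\mathrm{OPT}/(3n)\big).$$
These probabilities sum to at most $\epsilon$ over all runs with $\theta\ge\theta^*$. Property (b) holds for every completed run. □

### E. Proof of Lemma 6

Let $k'$ be the budget and $F^*$ the optimum.

**The greedy protocol.** We use decreasing thresholds [21], starting at $\theta$ and multiplying by $1-\epsilon$ until a threshold of at most 1 has been used. At each threshold the players take turns. While budget remains, a player adds candidates whose marginal gain reaches the threshold. It then announces how many it added and which shared samples became covered.

Every chosen gain is at least $1-\epsilon$ times the largest available gain, so the ratio is at least $1-1/e-\epsilon$. Each shared sample is announced at most once, which gives the stated cost. Since $\alpha_c\le1-1/e+1/c$, this also proves the first claim when $c>1/\epsilon$.

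**Dividing the budget.** Let $c\le1/\epsilon$ and $q=\max\{1,\lfloor\epsilon k'/c\rfloor\}$. Try all vectors $(k_1,\dots,k_c)$ of multiples of $q$ with sum at most $k'$. There are at most $(2c/\epsilon+1)^c$ of them.

Reduce an optimal set to at most $k'-c(q-1)$ seeds as in (1), and round each player's count up to a multiple of $q$. Since $c(q-1)\le\epsilon k'$, some vector admits a solution of value at least $(1-\epsilon)F^*$.

**A concave relaxation.** Fix a vector. Each player $i$ maintains a distribution on sets of size at most $k_i$. Put
$$x_j=\sum_i\Pr[j\in C_i(S_i)],\qquad \psi(x)=1-(1-x/c)^c,\qquad \Phi=\sum_i\mathbb E\,F_i(S_i)+\sum_j\psi(x_j).$$
If the players sample independently, then $\mathbb E\,F(S)\ge\Phi$ by the inequality of arithmetic and geometric means. So the maximum $\Phi^*$ is at most $F^*$. Since $\psi(x)\ge\alpha_c$ for $x\ge1$, some vector has $\Phi^*\ge\alpha_c(1-\epsilon)F^*$.

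**Solving the relaxation.** We use Frank–Wolfe steps [22], starting from empty sets. In each step, player $i$ finds a set of size at most $k_i$ that maximizes
$$F_i(S_i)+\sum_{j\in C_i(S_i)}\psi'(x_j).$$
It announces $F_i(S_i)$ and $C_i(S_i)$, and mixes this set into its distribution with weight $\beta=\epsilon^3$.

Let $s_j$ be the number of announced sets $C_i(S_i)$ that contain $j$. Then
$$\sum_j(s_j-x_j)^2\le c\sum_j(s_j+x_j)\le2c^2F^*.$$
On $[0,c]$, the function $\psi$ is concave and $|\psi''|\le1$. Hence one step increases $\Phi$ by at least $\beta(\Phi^*-\Phi)-\beta^2c^2F^*$. After $\lceil\beta^{-1}\ln(1/\epsilon)\rceil$ steps,
$$\Phi^*-\Phi\le\epsilon F^*+\beta c^2F^*\le2\epsilon F^*.$$

All values of $\Phi$ are public. The players choose the vector with the largest one and sample independently, which gives expected value at least $(\alpha_c-3\epsilon)F^*$. Each step costs $O(c(M+\log(n/\epsilon)))$ bits, which gives the stated total. □
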